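# Every Active Search Policy Can Be Made Sluggish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidhiyan and Sundaresan showed that Chernoff's *Procedure A* for active sequential hypothesis testing can be made to switch actions at an arbitrarily small rate without losing asymptotic optimality. We show that every policy can be slowed down, in every model and at every error level. With $M$ hypotheses, any policy has a sluggish version that reproduces the law of its entire record exactly, switches at rate $\eta$, and takes only $\mathrm{poly}(M)/\eta$ additional observations in expectation. The bounds do not involve the number of actions, the observation laws, or the error probabilities. They hold even if the original policy never uses an action twice. Consequently, switching costs of at most $G\ge1$ add $O_M(\sqrt{GT}+G)$ to an expected delay $T$. This order is attained, already with two hypotheses.

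## I. Introduction

In active sequential hypothesis testing (ASHT), a decision maker collects observations one at a time, chooses the action that generates each of them, and eventually names one of $M$ hypotheses. In visual search the action is the location on which the eyes rest. In spectrum sensing it is the band being monitored. In both cases a change of action takes effort.

Chernoff [1] introduced *Procedure A*, which is asymptotically optimal when changes of action are free; see [2], [3] for extensions. Vaidhiyan and Sundaresan [4] charged for each change. Their *Sluggish Procedure A* consults *Procedure A* with probability $\eta$ and otherwise repeats the previous action. For a fixed model, the growth rate of its total cost approaches Chernoff's when first the error probability and then $\eta$ tend to zero.

Their argument uses a special feature of *Procedure A*: once the leading hypothesis has settled, only the long-run frequencies of the actions matter. An optimal policy at a given error level need not look like this. It may tune its action to the current likelihoods so finely that it never uses an action twice. We therefore ask: *can every policy be made sluggish, and at what price?*

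An obvious approach is to take observations in batches and store the unused ones until the policy asks for them. This wastes up to one batch per action, and it saves nothing if no action is requested twice. We instead keep a single store, the *reservoir*, which holds one log-likelihood vector. An exact observation for any action can usually be extracted from it. When this fails, the reservoir is refilled using whichever action has just been requested.

Work on switching costs since [4] has fixed the model and let the error probability $\alpha$ vanish. Prabhu et al. [5] treated bandit models with unknown parameters. Qin et al. [6] and Lambez and Cohen [7] obtained first-order optimality in anomaly search with a bounded expected number of switches. Second-order terms with free switching were studied by Keener [8], Lalley and Lorden [9], and Peng and Cheng [10]. As reported in [10], Mergen has shown that for a strictly nondegenerate allocation the excess cost with switching is either bounded or of order $\log\log\log(1/\alpha)$. The constants in these results depend on the model. Closer in spirit is the work of Li and Liu [11], who reproduce one experiment exactly, in the sense of Blackwell [12], by sampling another sequentially. Their remainder term depends on the experiment being sampled.

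Several ingredients below have a history. The reservoir was suggested by the smoothing argument with which Barles and Jakobsen [13] bound the effect of small switching costs on controlled diffusions. It also resembles lazy perturbations in online learning [14] and embezzling states in quantum information [15]. Proposition 3 is an instance of the filling scheme for Markov chains [16], and Lemma 7 is a relative of Tyler's scatter matrix [17].

*Our contribution.* We show that every policy has an exact sluggish version whose overhead is bounded in terms of $M$ and $\eta$ alone (Theorem 4). We deduce that, for each $M\ge2$, the worst-case price of switching over all models and error levels is of order $\sqrt{GT}$ (Corollary 6). The main step is to show that every model can manufacture a reservoir cheaply (Proposition 2). This requires no smoothness or moment assumption on the observations.

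## II. The Model and the Results

### A. The ASHT Model

#### 1) The model description

There are hypotheses $H_1,\dots,H_M$, and we put $d=M-1\ge1$. The action set $\mathcal A$ is finite and of arbitrary size $K$. Observations take values in a standard Borel space. Under $H_i$, given the past, an observation taken with action $a$ has law $q_i^a$. We use the same symbol for its density. Probability and expectation under $H_i$ are $P_i$ and $E_i$.

A policy $\pi$ chooses actions $A_1,A_2,\dots$, sees $X_1,X_2,\dots$, stops after $\tau(\pi)$ observations, and announces a decision $\delta$. It may use a private random seed. We require $\tau(\pi)<\infty$ almost surely under every hypothesis. For a tolerance vector $\alpha$, let
$$\Pi(\alpha)=\{\pi: P_i(\delta\ne i)\le\alpha_i \text{ for all } i\}.$$

#### 2) Assumptions

- **(A)** For each $a$, the laws $q_1^a,\dots,q_M^a$ are mutually absolutely continuous.
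- **(B)** For each $i\ne k$, there is an $a$ with $q_i^a\ne q_k^a$.

These are in force throughout. Assumption (A) is weaker than the moment assumption (I) of [4], and (B) is their Assumption (IIa).

#### 3) Switching cost and total cost

A switch from $a$ to $a'$ costs $g(a,a')\in[0,G]$, where $G\ge1$ and $g(a,a)=0$. Let $S(\pi)$ be the number of switches. A *run* is a maximal stretch of consecutive observations with the same action. The total cost is
$$C(\pi)=\tau(\pi)+\sum_{t<\tau(\pi)}g(A_t,A_{t+1}).$$
Let $T_i^*(\alpha)$ and $C_i^*(\alpha)$ be the infima of $E_i\tau(\pi)$ and $E_iC(\pi)$ over $\Pi(\alpha)$. Their difference is the *price of switching*.

#### 4) Reproducing a policy

We say that $\pi'$ *reproduces* $\pi$ if it outputs a record which, under every $H_i$, has the same law as the record $(A^\tau,X^\tau,\delta)$ of $\pi$, and it announces the decision in that record. All error probabilities of $\pi'$ then equal those of $\pi$.

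The letter $c$ denotes an absolute constant whose value may change between occurrences.

### B. Results on the ASHT Model

#### 1) The converse: a lower bound

**Theorem 1.** *Let $M\ge2$ and $G\ge1$, and let $n\ge 40000\,G$ be an even integer. There are a model with three-valued observations, in which every switch costs $G$, and a tolerance $\alpha$, such that*
$$\frac{dn}{2}\le T_M^*(\alpha)\le dn,\qquad C_M^*(\alpha)-T_M^*(\alpha)\ge\frac{d\sqrt{Gn}}{32}.$$

The proof is in Appendix A. In this model the best action changes with every observation, and using a stale action is penalized in proportion to its age.

#### 2) Achievability: a sluggish version of any policy

Log-likelihood vectors live in $\mathcal Z=\mathbb R^M/\mathbb R\mathbf 1$, on which the differences $z_i-z_k$ are well defined. Put $\ell^a(x)=(\log q_i^a(x))_i\in\mathcal Z$. Let $Q_i^a$ be the law of $\ell^a(X)$ when $X\sim q_i^a$. We write $\|\sigma\|$ for the mass of a nonnegative measure $\sigma$.

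Call a family $(\sigma_i)_{i\le M}$ of finite measures on $\mathcal Z$ *calibrated* if
$$d\sigma_i=e^{z_i-z_k}\,d\sigma_k\quad\text{for all } i,k.$$
The family $(Q_i^a)_i$ is calibrated. Sums, minima and convolutions of calibrated families are calibrated.

An *$\eta$-reservoir* is a calibrated family $(\rho_i)$ of probability measures such that
$$\|(\rho_i-\rho_i*Q_i^a)^+\|\le\eta\quad\text{for all } i \text{ and } a. \tag{1}$$
Thus one more observation, of any action, barely changes its law.

**Proposition 2.** *For every model and every $\eta\in(0,1]$, there are an $\eta$-reservoir $(\rho_i)$ and a sampling procedure whose output has law $\rho_i$ under $H_i$, for each $i$. Under each hypothesis, the procedure uses in expectation at most $cM^{20}/\eta$ observations and $cM^4$ runs.*

The proof is in Appendix B. We now explain how the reservoir is used.

Fix $a$, and put $\nu_i=\rho_i*Q_i^a$ and $\omega_i=\rho_i\wedge\nu_i$. By calibration, the derivatives
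$$\beta_0=d\omega_i/d\rho_i,\qquad \beta_1=d\omega_i/d\nu_i$$
can be chosen independent of $i$. They take values in $[0,1]$.

If $(X,Z)\sim q_i^a\otimes\rho_i$, then all likelihood ratios between hypotheses are functions of $Z+\ell^a(X)$. Hence the conditional law $\Theta^a(\cdot\mid z)$ of $(X,Z)$ given $Z+\ell^a(X)=z$ is also independent of $i$. The following procedure can therefore be run without knowing the true hypothesis.

> **Procedure Draw$(a)$.** The input is the current content $z$ of the reservoir.
> 1. With probability $\beta_0(z)$, go to Step 3.
> 2. Take an observation $X$ with action $a$ and replace $z$ by $z+\ell^a(X)$. With probability $\beta_1(z)$, repeat this step.
> 3. Generate $(X',Z')$ from $\Theta^a(\cdot\mid z)$. Output $X'$, and keep $Z'$ as the new content.

**Proposition 3.** *Suppose that $H_i$ holds and the input has law $\rho_i$. Then $(X',Z')\sim q_i^a\otimes\rho_i$. Step 2 is entered with probability at most $\eta$, and the expected number of observations taken is at most $1$.*

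*Proof.* Let $\mu_t$ be the law of $z$ just before the $(t+1)$st observation, restricted to the event that this observation is taken. Then
$$\mu_0=\rho_i-\omega_i,\qquad \mu_{t+1}=\beta_1\cdot(\mu_t*Q_i^a).$$
By (1), $\|\mu_0\|\le\eta$. If $\sum_{t\le N}\mu_t\le\rho_i$, then
$$\sum_{t\le N+1}\mu_t\le\mu_0+\beta_1\nu_i=\rho_i.$$
By induction, $\mu:=\sum_t\mu_t\le\rho_i$. The expected number of observations is $\|\mu\|\le1$, so the procedure terminates almost surely.

On the event that Step 2 is entered, the value passed to Step 3 has law
$$(1-\beta_1)\cdot(\mu*Q_i^a)\le\nu_i-\omega_i.$$
The left side has mass $\|\mu_0\|=1-\|\omega_i\|$, and so does the right side. The two measures are therefore equal. Skipping Step 2 contributes $\omega_i$. So $z$ has law $\nu_i$ at Step 3, and the output has law $q_i^a\otimes\rho_i$. ∎

> **Policy Sluggish$(\pi,\eta)$.**
> - Fill the reservoir using Proposition 2.
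> - Run a copy of $\pi$ with an independent seed. Whenever it requests action $a$, answer with Draw$(a)$.
> - When the copy stops, stop and output its record and decision.

**Theorem 4.** *For every model, every policy $\pi$ and every $\eta\in(0,1]$, the policy $\pi_\eta=\mathrm{Sluggish}(\pi,\eta)$ reproduces $\pi$. For every $i$,*
$$E_i\tau(\pi_\eta)\le E_i\tau(\pi)+\frac{cM^{20}}{\eta},\qquad E_iS(\pi_\eta)\le\eta\,E_i\tau(\pi)+cM^4.$$

*Proof.* Work under $H_i$. Let $\mathcal F_t$ be generated by the seed of the copy and its first $t$ answers. The next request, and whether it is made, are $\mathcal F_t$-measurable.

Suppose that, given $\mathcal F_t$, the content of the reservoir has law $\rho_i$. This is true for $t=0$. If the next request is $a$, Proposition 3 shows that the answer and the new content have conditional law $q_i^a\otimes\rho_i$. So the supposition holds at $t+1$, and by induction the copy's record has the law of the record of $\pi$.

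Given $\mathcal F_t$, the next request costs at most one observation in expectation. It starts at most one run, and does so with probability at most $\eta$. Sum over the requests and add the cost of filling. ∎

For example, let $\pi$ perform a fixed list of $T$ different experiments, and take $\eta=T^{-1/2}$. Then $\pi_\eta$ produces all $T$ outcomes with exactly the right joint law. In expectation it takes $T+O_M(\sqrt T)$ observations, and it uses only $O_M(\sqrt T)$ different actions.

#### 3) The worst-case price of switching

By decreasing $\eta$ over time, we can serve all hypotheses at once without knowing the expected delays.

**Theorem 5.** *Every policy $\pi$ is reproduced by a policy $\pi'$ such that, for every $i$,*
$$E_iC(\pi')\le E_i\tau(\pi)+c\left(M^{10}\sqrt{G\,E_i\tau(\pi)}+M^{20}G\right).$$

*Proof.* Put $N=M^{20}G$. Stage $0$ consists of the requests numbered at most $N$. For $k\ge1$, stage $k$ consists of those numbered in $(4^{k-1}N,4^kN]$.

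At the first request of stage $k$, discard the old reservoir and fill a fresh one with $\eta_k=2^{-k}/G$. Under each hypothesis, the fresh content is independent of the past. So the proof of Theorem 4 applies, and $\pi'$ reproduces $\pi$.

The conditional expected cost of this filling, including switches, is at most $c\,2^kN$. Each of the at most $4^kN$ requests in the stage has conditional expected cost at most $1+G\eta_k=1+2^{-k}$. Hence the expected overhead of stage $k$ is at most $c\,2^kN$ times the probability of reaching it.

Let $\tau$ be the number of requests made by the copy. Stage $k\ge1$ is reached only if $2^k<2\sqrt{\tau/N}$. The total expected overhead is therefore at most $c(N+E_i\sqrt{N\tau})$. Jensen's inequality completes the proof. ∎

Let $\Psi_M(T,G)$ be the supremum of $C_i^*(\alpha)-T_i^*(\alpha)$ over all models with $M$ hypotheses, all switching costs bounded by $G$, and all $\alpha$ and $i$ with $T_i^*(\alpha)\le T$.

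**Corollary 6.** *For $T\ge10^5M^{20}G$,*
$$\frac1{64}M^{1/2}\sqrt{GT}\le\Psi_M(T,G)\le cM^{10}\sqrt{GT}.$$

*Proof.* For the upper bound, apply Theorem 5 to policies in $\Pi(\alpha)$ whose expected delay approaches $T_i^*(\alpha)$. For the lower bound, apply Theorem 1 with the largest even $n\le T/d$, and use $n\ge T/(2d)$ and $d\ge M/2$. ∎

### C. Discussion on the Number of Hypotheses

Some polynomial dependence on $M$ is necessary, by Corollary 6. Moreover, fixing $n$ and letting $M$ grow in Theorem 1 gives models with arbitrarily large $T_M^*$ in which switching raises the cost by a constant factor. We have not determined the right power of $M$, and we have not tried to optimize the power obtained here.

When $K$ is small, the batching approach of the introduction is simpler. It takes at most $K/\eta$ additional observations and at most $\eta\tau+K$ runs. Theorem 4 removes the dependence on $K$ entirely.

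The models in Theorem 1 vary with $n$. There is therefore no conflict with the smaller prices known for particular fixed models as $\alpha\to0$.

## III. Conclusion

The sluggishness found in [4] for *Procedure A* is available to every ASHT policy, with no change in the law of what the policy sees or decides. For a fixed number of hypotheses, the worst-case price of switching is of order $\sqrt{GT}$, uniformly over action sets, observation laws and error levels. The sharp dependence on $M$ remains open. So does the existence of a computationally efficient construction, since ours uses a fixed point theorem.

## Appendix

### A. Proof of Theorem 1

The actions are pairs $(k,s)$ with $1\le k\le d$ and $0\le s<n$. We call $k$ the *family* of the action. Put
$$p_s=\frac{3n-s}{12n^2}\in\Big[\frac1{6n},\frac1{4n}\Big],\qquad \epsilon=\frac{2^{-n}}d,\qquad \alpha_i=2^{1-n}.$$
Action $(k,s)$ has the following outcome probabilities.

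| | step | jump | alarm |
|---|---|---|---|
| $H_i$, $i\ne k$ | $1-p_s$ | $p_s(1-\epsilon)$ | $p_s\epsilon$ |
| $H_k$ | $(1-p_s)/2$ | $2^{-1-s}p_s(1-\epsilon)$ | the remainder, at least $1/2$ |

Assumptions (A) and (B) hold.

Give each family a *deficit* $x_k$, initially $n$. An observation with action $(k,s)$ lowers $x_k$ by $1$ on a step, and by $1+s$ otherwise. The likelihood ratio of $H_k$ to $H_M$ is at least $2^{x_k-n}$, with equality until the first alarm in family $k$.

*A potential.* Let $v(x)=0$ for $x\le0$, and let
$$v(x+1)=1+(1-p_x)v(x),\qquad 0\le x<n.$$
By induction $v(x)\le x$ for $0\le x\le n$, so $v(x+1)-v(x)=1-p_xv(x)\in[3/4,1]$.

Under $H_M$, using $(k,s)$ at deficit $x+1\ge1$ increases "time plus $v(x_k)$" in expectation by
$$\Delta=1+(1-p_s)v(x)+p_sv(x-s)-v(x+1)=\frac{(s-x)v(x)}{12n^2}+p_sv(x-s).$$
If $s\ge x$, this is at least $(s-x)x/(16n^2)$. If $s<x$, it is at least
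$$(x-s)\Big(\frac1{8n}-\frac1{12n}\Big)=\frac{x-s}{24n}.$$
At a nonpositive deficit the increase is $\Delta=1$. Thus $\Delta\ge0$ always, $\Delta=0$ when $s=x$, and
$$\Delta\ge\frac{|x-s|}{32n}\quad\text{for } n/2\le x<n. \tag{2}$$
Write $\Delta_t$ for the value of $\Delta$ at observation $t$. For any policy with $E_M\tau<\infty$, optional stopping gives
$$E_M\tau=d\,v(n)-\sum_kE_Mv(x_k(\tau))+E_M\sum_{t\le\tau}\Delta_t. \tag{3}$$

*A good policy.* For $k=1,\dots,d$ in turn, use $s=x_k-1$ until $x_k\le0$. On an alarm in family $k$, stop and declare $H_k$. If no alarm occurs, declare $H_M$.

Each family ends by its first outcome other than a step. Under $H_i$ with $i\ne k$, family $k$ therefore raises an alarm with probability at most $\epsilon$. Under $H_k$, it is completed without an alarm with probability at most $2^{-n}$, by the likelihood ratio. So the policy belongs to $\Pi(\alpha)$. It has $\Delta_t=0$ throughout, and (3) gives
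$$T_M^*\le d\,v(n)\le dn. \tag{4}$$

*An arbitrary policy.* Take a policy in $\Pi(\alpha)$ with $E_M\tau<\infty$. A change of measure gives
$$E_M[2^{x_k(\tau)-n};\,\delta=M]\le P_k(\delta=M)\le2^{1-n}.$$
Since $x^+\le2^{x-1}$ for integers $x$, we get $E_Mx_k(\tau)^+\le1+n2^{1-n}\le2$. By (3),
$$E_M\tau\ge d\,v(n)-2d+E_M\sum_{t\le\tau}\Delta_t. \tag{5}$$
In particular, $T_M^*\ge dn/2$.

Let $\mathcal E_k$ be the event that at least $n/2$ observations are taken from family $k$ and the first $n/2$ are all steps. If $\mathcal E_k$ fails, then either one of those observations is not a step, or $x_k(\tau)>n/2$. Under $H_M$ these events have probabilities at most $1/8$ and $4/n$. So $P_M(\mathcal E_k)\ge3/4$.

On $\mathcal E_k$, the variable $x$ in (2) takes the values $n-1,\dots,n/2$ during these observations. Split them into $N_k$ maximal stretches with constant $s$. A stretch of length $l$ has $\sum|x-s|\ge(l^2-1)/4$. By (2) and the Cauchy–Schwarz inequality, the sum of $\Delta_t$ over these observations, plus $GN_k$, is at least
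$$\frac1{128n}\Big(\frac{n^2}{4N_k}-N_k\Big)+GN_k\ge\frac n{512N_k}+\frac{GN_k}2\ge\frac{\sqrt{Gn}}{16}.$$
Distinct stretches begin in distinct runs of the policy, so $S\ge\sum_kN_k1_{\mathcal E_k}-1$. With (4) and (5), this gives
$$E_MC\ge T_M^*-2d-G+\frac3{64}d\sqrt{Gn}\ge T_M^*+\frac{d\sqrt{Gn}}{32}.$$
The last step uses $2d+G\le3dG$ and $n\ge40000\,G$. ∎

### B. Proof of Proposition 2

The idea is to blend real data with data simulated under a fixed hypothesis $H_j$. Varying the blend moves the log-likelihood vector along a curve. We choose a norm in which these curves are usually short but point in all directions. Single observations are then small in this norm, while a sum of random points on the curves has a regular density.

We will use the following *normalization rule*. Suppose that a trial either fails or outputs $z\in\mathcal Z$, and that its subprobability output laws $(\sigma_i)$ are calibrated and nonzero. Repeat it until it succeeds, and subtract the fixed vector $(\log\|\sigma_i\|)_i$. The resulting laws are translates of $\sigma_i/\|\sigma_i\|$, and they are calibrated.

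Fix an integer $B\ge M$. Until the last subsection, also fix $j$, and identify $\mathcal Z$ with $\mathbb R^d$ by setting $z_j=0$.

#### 1) Blocks and their curves

For each $k\ne j$, we first build a *probe*. For each $i\ne k$, use (B) to choose an action $a_i$ and an event $F_i$ with $q_i^{a_i}(F_i)\ne q_k^{a_i}(F_i)$. Take one observation $X_i$ with each $a_i$, and form
$$\phi=\prod_{i\ne k}\frac{1\{X_i\in F_i\}-q_i^{a_i}(F_i)}{q_k^{a_i}(F_i)-q_i^{a_i}(F_i)}.$$
This variable is bounded, and $E_l\phi=1\{l=k\}$ for every $l$.

Choose $\epsilon\in(0,1)$ so that $|\epsilon\phi|\le1$ for all $d$ probes. The outcome of the probe is a coin toss with head probability $(1+\epsilon\phi)/2$. The coin is fair under every hypothesis except $H_k$. The size of $\epsilon$ will not enter the final bounds.

A *block* is either a probe or a sequence of between $1$ and $B$ observations with one action. There are finitely many blocks. Each uses at most $B$ observations and $M$ runs.

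For an outcome $y$ of a block, let $r_i(y)\in(0,\infty)$ be the likelihood ratio of $H_i$ to $H_j$. Define the curve
$$\gamma_y(p)=\big(\log(1-p+p\,r_i(y))\big)_{i\ne j},\qquad 0\le p\le1.$$
It joins $0$ to the log-likelihood vector of $y$. It is either constant or has nowhere vanishing derivative. For probe $k$, it is a segment parallel to the coordinate vector $e_k$, of Euclidean length at least $l_0=\log(1+\epsilon)$.

#### 2) A norm adapted to the model

For a positive definite matrix $\Gamma$, put $|x|_\Gamma=(x^\top\Gamma^{-1}x)^{1/2}$. Let $\lambda$ be the length of $\gamma=\gamma_y$ in this norm, and define
$$V=\frac1{\max(\lambda,1)}\int_0^1\frac{\gamma'(p)\gamma'(p)^\top}{|\gamma'(p)|_\Gamma}\,dp,$$
with $V=0$ for a constant curve. Then $\operatorname{tr}(\Gamma^{-1}V)=\min(\lambda,1)$, so $0\preceq V\preceq\Gamma$.

For a block $b$, let $V_b(\Gamma)=E_jV$ and $h_b(\Gamma)=E_j\min(\lambda,1)$. Both are continuous in $\Gamma$, by dominated convergence.

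**Lemma 7.** *There are a positive definite $\Gamma$ and a probability vector $w$ on the blocks such that*
$$\sum_bw_bV_b(\Gamma)=\frac{\Gamma}{8d},\qquad \sum_bw_bh_b(\Gamma)=\frac18,\qquad \max_bh_b(\Gamma)\le\frac14.$$

*Proof.* For a probability vector $v$ on the blocks, let $w(v)$ be the average of $v$ and the uniform distribution on the probes. Put
$$F(\Gamma,v)=8d\sum_bw_b(v)V_b(\Gamma).$$
We claim that for large $R$, every $F(\cdot,v)$ maps the compact convex set $\{l_0^2I\preceq\Gamma\preceq RI\}$ into itself. Let $l$ denote the Euclidean length of a curve.

Since $|e_k|_\Gamma\le1/l_0$, probe $k$ has
$$V=\min\big(l/|e_k|_\Gamma,\;1/|e_k|_\Gamma^2\big)\,e_ke_k^\top\succeq l_0^2e_ke_k^\top.$$
Hence $F\succeq4l_0^2I$.

For any block, $V\preceq\Gamma\preceq RI$. Also $V\preceq\sqrt R\,l\,I$, because $|x|_\Gamma\ge|x|_2/\sqrt R$. Thus
$$V_b\preceq R\,E_j[\min(1,l/\sqrt R)]\,I.$$
As $l$ is finite, this expectation is at most $1/(8d)$ for all blocks once $R$ is large. The claim follows.

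Apply Kakutani's fixed point theorem to
$$(\Gamma,v)\mapsto\{F(\Gamma,v)\}\times\operatorname*{argmax}_{v'}\sum_bv'_bh_b(\Gamma).$$
At a fixed point, $w=w(v)$ satisfies the first identity. Multiplying by $\Gamma^{-1}$ and taking traces gives the second. Finally, $w\ge v/2$, and $v$ is supported on maximizers of $h_b$. This gives the last inequality. ∎

From now on, $|\cdot|$ is this norm. Inner products, matrices and volumes refer to a basis orthonormal for it. The symbols $z_i$ continue to denote the original coordinates.

**Lemma 8.** *For every action $a$, a vector $\xi\sim Q_j^a$ satisfies*
$$E\min(|\xi|^2,1)\le\frac{7d}B,\qquad \big|E[\xi\,1\{|\xi|\le1\}]\big|\le\frac{8d}B.$$

*Proof.* Let $\varphi$ be the characteristic function of $\xi$, and let $|t|\le1$. For $1\le n\le B$, the sum of $n$ independent copies of $\xi$ is the endpoint of the curve of a block. Its norm is at most $\lambda$, so Lemma 7 gives
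$$|1-\varphi(t)^n|\le E_j\min(\lambda,2)\le\tfrac12.$$
Therefore $\big|\sum_{n=0}^{B-1}\varphi(t)^n\big|\ge B/2$. The geometric series formula now gives $|1-\varphi(t)|\le1/B$.

For a unit vector $e$, integrate $1-\operatorname{Re}\varphi(se)$ over $s\in[0,1]$. Since $1-(\sin x)/x\ge\frac17\min(x^2,1)$, we obtain $E\min(\langle e,\xi\rangle^2,1)\le7/B$. Summing over an orthonormal basis gives the first bound.

The second follows from
$$\big|E[\langle e,\xi\rangle1\{|\xi|\le1\}]\big|\le|\operatorname{Im}\varphi(e)|+E\min(|\xi|^2,1).\qquad∎$$

#### 3) A regular density from the curves

The spherical Crofton formula [18] states that the length of a smooth curve on the unit sphere equals $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin.

For a nonconstant curve and almost every $t$, the function $\langle t,\gamma_y'(p)\rangle$ is a nonzero linear combination of the $d$ functions
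$$\frac{r_i-1}{1+p(r_i-1)}.$$
It therefore has at most $d-1$ zeros in $[0,1]$. Hence the unit tangent of $\gamma_y$ has total variation at most $\pi d$. For $d=1$ the tangent is constant.

Put
$$\theta=\frac1{100d^3},\qquad h=\frac{\theta}{160d^2}.$$
Parametrize the curve by arc length, and cut $[0,\lambda]$ into consecutive cells of length $h$. Call a cell *good* if it has full length and the unit tangent has total variation at most $\theta$ on it. The remaining cells have total length at most $h(\pi d/\theta+1)\le1/(32d)$.

Define a reference law $\mathsf P$ as follows.

- Draw a block $b$ from $w$, and draw $y$ from its law under $H_j$.
- Draw $s$ uniformly from $[0,\max(\lambda,1)]$.
- If $s$ lies in a good cell, let $p$ be the parameter of the point at arc length $s$, and let $U$ be the unit tangent at the start of that cell. Otherwise set $p=0$ and $U=0$.

By Lemma 7,
$$\mathsf P(p=0)\ge\mathsf P(s>\lambda)=\frac78. \tag{6}$$
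Given $(b,y)$, the matrix $V$ is the mean of $1\{s\le\lambda\}$ times the outer product of the unit tangent at $s$ with itself. On a good cell, this product differs from $UU^\top$ by at most $2\theta$ in operator norm. Hence
$$\mathsf E\,UU^\top\succeq\Big(\frac1{8d}-2\theta-\frac1{32d}\Big)I\succeq\frac I{16d}. \tag{7}$$

**Lemma 9.** *Let $W$ be the sum of $m=2048d^2$ independent copies of $\gamma_y(p)$ under $\mathsf P$. The law of $W$ dominates a measure $f_0(z)\,dz$ of mass at least $1/4$ with the following property. For every convex set $\mathcal K$, the function $f=f_01_{\mathcal K}$ satisfies*
$$\|f(\cdot-x)-f\|_1\le\Lambda|x|\quad\text{for all } x,\qquad \Lambda=2\cdot10^5d^{13/2}. \tag{8}$$

*Proof.* The average of the $m$ matrices $UU^\top$ has variance at most $1/m$ in Frobenius norm. By (7) and Chebyshev's inequality, the event $\mathcal E$ that this average is $\succeq I/(32d)$ has probability at least $1/2$.

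On $\mathcal E$, choose $d$ of the vectors $U$ that maximize the absolute determinant, breaking ties by a fixed rule. Let $J$ be the matrix with these columns. By Cramer's rule, each of the $m$ vectors $U$ is a combination of the columns of $J$ with coefficients in $[-1,1]$. Thus $\langle t,U\rangle^2\le d\,|J^\top t|^2$ for every $t$. Averaging over the $m$ copies gives
$$\|J^{-1}\|\le\sqrt{32}\,d\le6d.$$

Condition on all blocks, outcomes and selected cells, and on the positions of the other $m-d$ points. The $d$ chosen positions are then independent and uniform in their cells. We can write
$$W=z^0+J\Phi(u),$$
where $u$ is uniform on $[0,h]^d$ and $\Phi(0)=0$. Every entry of $D\Phi-I$ has absolute value at most $6d\theta$. So $\Phi-\mathrm{id}$ is $\kappa$-Lipschitz in the supremum norm, with $\kappa=6d^2\theta=0.06/d$. In particular, $\Phi$ is injective and $|\det D\Phi|\le(1+\kappa)^d$.

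The image of $\Phi$ contains the cube $[\kappa h,(1-\kappa)h]^d$. Indeed, for $x$ in this cube, the map $u\mapsto x-(\Phi(u)-u)$ is a contraction of $[0,h]^d$ into itself. Moreover,
$$\Big(\frac{1-2\kappa}{1+\kappa}\Big)^d\ge1-3d\kappa\ge\frac12.$$
Hence the conditional law of $W$ dominates one half of the uniform law on the parallelepiped
$$\mathcal P=z^0+J[\kappa h,(1-\kappa)h]^d.$$
Define $f_0=\mathsf E\big[1_{\mathcal E}\,1_{\mathcal P}/(2\operatorname{vol}\mathcal P)\big]$. It has mass at least $1/4$, and $f_0(z)\,dz$ is dominated by the law of $W$.

On each line parallel to $x$, a convex set and its translate by $x$ differ in length $2\min(\text{chord length},|x|)$. Intersecting $\mathcal P$ with $\mathcal K$ can only decrease this quantity. The cube above has side at least $h/2$, so
$$\frac{\|1_{\mathcal P\cap\mathcal K}(\cdot-x)-1_{\mathcal P\cap\mathcal K}\|_1}{2\operatorname{vol}\mathcal P}\le\frac{\|J^{-1}x\|_1}{h/2}\le\frac{12d^{3/2}}h|x|\le\Lambda|x|.$$
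Averaging proves (8). ∎

#### 4) Sampling the density

**Lemma 10.** *There is a procedure, called attempt $j$, which either fails or outputs a point of $\mathcal Z$. It runs at most $cM^2$ blocks in expectation under every hypothesis. Its subprobability output laws $(\sigma_i^j)_i$ are calibrated, and for all $i$ and $a$,*
$$\|\sigma_j^j\|\ge\frac1{64},\qquad \|(\sigma_i^j-\sigma_i^j*Q_i^a)^+\|\le\frac{cM^{16}}B.$$

*Proof.* Consider the following trial.

- Draw $b$ from $w$ and toss a fair coin.
- On heads, run block $b$ to obtain $y$. On tails, simulate $y$ from its law under $H_j$.
- Given $(b,y)$, draw $p$ as in the definition of $\mathsf P$.
- Accept with probability $p$ after heads and $1-p$ after tails. If accepted, output $\gamma_y(p)$.

Under $H_i$, the accepted triples $(b,y,p)$ have subprobability law
$$\tfrac12\big(1-p+p\,r_i(y)\big)\,\mathsf P=\tfrac12e^{\gamma_y(p)_i}\,\mathsf P.$$
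So the output laws are calibrated. By (6), each has mass at least $7/16$.

Apply the normalization rule, and add $m$ independent outputs. This gives a vector $W'$ with calibrated laws, at an expected cost of at most $16m/7$ blocks. Under $H_j$, its law is a fixed translate of the law of $W$ in Lemma 9. Translate $f_0$ accordingly.

Let $\mathcal K=\{z:z_i\le\log(8d)\text{ for all }i\ne j\}$ and $f=f_01_{\mathcal K}$. Since $E_je^{W'_i}=1$, Markov's inequality gives $P_j(W'\notin\mathcal K)\le1/8$. Thus $\int f\ge1/8$.

Accept $W'$ with probability equal to the derivative of $f(z)\,dz$ with respect to the law of $W'$ under $H_j$. This derivative is at most $1$. Under $H_i$, the accepted vector has subprobability density $e^{z_i}f(z)$.

Attempt $j$ does this twice independently, and outputs the sum if both vectors are accepted. With $F=f*f$, its output laws are
$$\sigma_i^j(dz)=e^{z_i}F(z)\,dz.$$
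They are calibrated, $\|\sigma_j^j\|\ge1/64$, and $e^{z_i}\le64d^2$ wherever $F>0$.

It remains to bound $\|F-F*Q_j^a\|_1$. For this purpose we may assume that $f$ is smooth, since mollification preserves (8) and converges in $L^1$. The directional derivatives then satisfy
$$\|\partial_xF\|_1\le\Lambda|x|,\qquad \|\partial_x^2F\|_1=\|\partial_xf*\partial_xf\|_1\le\Lambda^2|x|^2.$$
Taylor's formula gives
$$\|F(\cdot-x)-F+\partial_xF\|_1\le\tfrac12\Lambda^2|x|^2.$$
Apply this with $x=\xi\sim Q_j^a$ on the event $|\xi|\le1$, and use the linearity of $\partial_x$ in $x$. By Lemma 8,
$$\begin{aligned}\|F-F*Q_j^a\|_1&\le2P(|\xi|>1)+\Lambda\big|E[\xi1\{|\xi|\le1\}]\big|+\tfrac12\Lambda^2E[|\xi|^21\{|\xi|\le1\}]\\&\le\frac{4\Lambda^2d}B.\end{aligned}$$

By calibration, $(\sigma_i^j-\sigma_i^j*Q_i^a)^+$ has density $e^{z_i}(F-F*Q_j^a)^+$. This density vanishes wherever $F$ does. Its mass is therefore at most $256\Lambda^2d^3/B\le cM^{16}/B$. ∎

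#### 5) Completion of the proof

Choose $j$ uniformly from $\{1,\dots,M\}$ and run attempt $j$. The output laws
$$\sigma_i=\frac1M\sum_j\sigma_i^j$$
are calibrated. The term $j=i$ shows that $\|\sigma_i\|\ge1/(64M)$.

Apply the normalization rule to obtain calibrated probability measures $(\rho_i)$. Translation commutes with convolution, so Lemma 10 gives
$$\|(\rho_i-\rho_i*Q_i^a)^+\|\le64M\cdot\frac{cM^{16}}B\quad\text{for all } i,a.$$
Taking $B=\lceil cM^{17}/\eta\rceil$, with $c$ large enough, proves (1).

Under every hypothesis, the expected number of attempts is at most $64M$. By Wald's identity, the expected number of blocks is at most $cM^3$. These blocks use at most $cM^3B\le cM^{20}/\eta$ observations and $cM^4$ runs in expectation. ∎
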